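# Exact Boundedness Criteria for the Modified Stochastic Approximation Procedure with Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which errors the solutions of

$$x_{n+1}=x_n+\alpha_n g(x_n+\xi_{n+1}),\qquad x_0=\zeta, \tag{1}$$

are almost surely bounded for every $g$ with $ug(u)<0$ for $u\ne0$, a linear bound and a bounded second derivative. The steps satisfy the Robbins–Monro conditions, and the errors are independent and centred, with bounded variances $\eta_n$. Rodkina and Lynch showed that $\sum\alpha_n\eta_{n+1}<\infty$ is sufficient. We prove that, for positive variances, no weaker condition on the variances alone will do. In dimension $d\ge2$ their condition is necessary for rescaled copies of any nondegenerate law. On the line the answer depends instead on the mean excess function of the errors. We give necessary and sufficient conditions in three settings: errors whose relative mean excess is almost decreasing in level and time, identically distributed errors, and all sequences of rescaled copies of one law with scales tending to zero. For example, Gaussian errors of constant variance always give bounded scalar solutions, whereas Laplace errors can give almost sure divergence.

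## 1 Introduction

The procedure of Robbins and Monro [10] locates a root of a function whose values are observed with additive errors. In sequential credibility (cf. [7]) a new claim enters through a nonlinear score, so the error appears in the argument of the function. With credibility in view, Rodkina and Lynch [12] studied (1) with steps satisfying

$$\alpha_n>0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\qquad \sum_{n=0}^\infty\alpha_n^2<\infty, \tag{2}$$

and with a twice differentiable $g$ such that, for some constants $L$ and $K$,

$$ug(u)<0\ \ (u\neq0),\qquad |g(u)|\le L|u|,\qquad |g''(u)|\le K. \tag{3}$$

(The sign condition is printed in [12] with $\le$, but the proof uses the strict form.) For martingale-difference errors with conditional variances $\eta_n$, their first theorem states that

$$\sum_{n=0}^\infty\alpha_n\eta_{n+1}<\infty \tag{4}$$

makes the solution almost surely bounded, with zero as a limit point. Here $g$ may be arbitrarily weak at infinity. The price is condition (4), which excludes identically distributed errors. Our subject is how far (4) can be relaxed.

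Procedure (1) is a Robbins–Monro procedure with a bias of order $\eta_{n+1}$. The supermartingale method, from Robbins and Siegmund [11] to Karandikar and Vidyasagar [5], needs the weighted biases to be summable, which is (4) again. The stability theorem of Borkar and Meyn [2], and the recent theorem of Paul, Shenoy and Mahindrakar [9] for persistent bias, need a restoring force that does not die out at infinity.

Exact results are known for additive Brownian noise. Chan and Williams [3] found the condition $\sigma^2(t)\log t\to0$ for decreasing intensities. Appleby, Cheng and Rodkina [1] characterized convergence for general intensities under the sign condition alone. Freeman [4] showed that in deterministic control small errors in the argument can destroy global stability. We know of no earlier necessary and sufficient condition for (1) over the class (3).

We obtain such conditions for independent errors. The following table shows some consequences. In it $\xi_{n+1}=\sigma_nZ_{n+1}$, where $0<\sigma_n\to0$ and the $Z_n$ are independent copies of a symmetric $Z$ with finite variance. We write $t_n=\sum_{j<n}\alpha_j$.

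| Law of $Z$ | When $x_n\to0$ a.s. for all $g$ in (3) and all $\zeta$ |
|---|---|
| Bounded, Gaussian or Laplace | always |
| Tail $\exp(-z^\tau)$, $0<\tau<1$, with $\sigma_n=(\log(3+t_n))^{-\gamma}$ | iff $\gamma>1/\tau-1$ |
| Tail $(1+z)^{-\nu}$, $\nu>2$ | iff $\sum\alpha_n\sigma_n^\nu<\infty$ |
| Any nondegenerate law in $\mathbb R^d$, $d\ge2$ (vector form of (3)) | iff $\sum\alpha_n\sigma_n^2<\infty$ |

The scalar mechanism is as follows. At a high level $x$, the solution is pushed outward only by errors that carry the argument of $g$ across the root. Errors that just fail to do so put the argument in a fixed interval where $g$ is negative. They pull the solution back, however weak $g$ is near $x$. The mean excess function measures the balance between these two kinds of errors.

Section 3 contains the main criterion, which needs a regularity condition on the tails. Section 4 treats constant scales and arbitrary vanishing scales without that condition. Section 5 shows where (4) is optimal. We do not give a criterion for completely arbitrary independent errors.

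## 2 Definitions and Auxiliary Lemmas

Throughout, $\zeta$ and $\{\alpha_n\}$ are nonrandom, (2) holds, and

$$\xi_1,\xi_2,\dots\ \text{are independent},\qquad E\xi_n=0,\qquad \eta_n=E|\xi_n|^2,\qquad \sup_n\eta_n<\infty. \tag{5}$$

Let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. A function $g$ satisfying (3) is called *admissible*.

The errors are *harmless* if $\sup_n|x_n|<\infty$ a.s. for every admissible $g$ and every $\zeta$. They are *harmless from above* if the same holds for $\sup_nx_n$. They *permit escape* if, for some admissible $g$,

$$P\{x_n\to+\infty\}\to1\quad\text{as }\zeta\to+\infty.$$

The function $-g(-u)$ is admissible together with $g$. Hence $\{\xi_n\}$ is harmless exactly when both $\{\xi_n\}$ and $\{-\xi_n\}$ are harmless from above, and we need only state one-sided criteria.

Put $Y_n=-\xi_{n+1}$. Its stop-loss transform and mean excess function are

$$\Pi_n(x)=E(Y_n-x)^+,\qquad e_n(x)=\frac{\Pi_n(x)}{P\{Y_n>x\}}, \tag{6}$$

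with $0/0=0$. Where $\Pi_n>0$ we have $(\log\Pi_n)'=-1/e_n$ almost everywhere. Therefore, if $e_n\ge c>0$ on $[a,b]$, then

$$P\{Y_n>a\}\le c^{-1}\Pi_n(a)\le c^{-1}\exp\big((b-a)/c\big)\,\Pi_n(b). \tag{7}$$

An admissible $g$ satisfies $g(x-y)\le L(y-x)^+\le L(y-m)^++L(m-x)^+$ for every real $m$. So, whenever $L\alpha_n\le1$,

$$(x_{n+1}-m)^+\le(x_n-m)^++L\alpha_n(Y_n-m)^+. \tag{8}$$

The last-exit arguments in the next three lemmas are classical, and Lemma 1 is a standard fact (cf. [6]). It shows that when $\eta_n\to0$ our boundedness criteria are also criteria for convergence.

LEMMA 1. Let $g$ be admissible and $\eta_n\to0$. Then $x_n\to0$ a.s. on $\{\sup_n|x_n|<\infty\}$.

PROOF. Let $G_n(x)=Eg(x+\xi_{n+1})$. By Taylor's formula, $|G_n-g|\le K\eta_{n+1}/2$. The martingale

$$M_n=\sum_{j<n}\alpha_j\big(g(x_j+\xi_{j+1})-G_j(x_j)\big)$$

has predictable quadratic variation at most $L^2\sum\alpha_j^2(x_j^2+\eta_{j+1})$. It therefore converges on almost every bounded path. Fix such a path and $\delta>0$.

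We have $x_{n+1}-x_n\to0$, and there is $c>0$ such that $G_n(x_n)\le-c$ whenever $n$ is large and $x_n\ge\delta$. By (2), $x_n<\delta$ infinitely often. If $n$ is large, $x_n\ge\delta$, and $k<n$ is the last index with $x_k<\delta$, then $x_n\le x_{k+1}+M_n-M_{k+1}\le\delta+o(1)$. Thus $\limsup x_n\le0$. The lower limit is treated in the same way. ∎

LEMMA 2. For each admissible $g$ there is $\varepsilon>0$ such that, for each $\zeta$, there is an a.s. finite random index $N$ with the following property. If $n\ge N$, $b\ge x_n^+$ and $e_j(b)\le\varepsilon$ for all $j\ge n$, then $x_j\le b+3$ for all $j\ge n$. The exceptional null set does not depend on $n$ or $b$.

PROOF. Put

$$h=\max(g,-1),\qquad H_j(x)=Eh(x-Y_j),\qquad c=\min_{[1,3]}(-h)>0,\qquad \varepsilon=\frac c{L+c}.$$

For $x\in[b+2,b+3]$ and every real $y$,

$$h(x-y)\le L(y-b)^+-c\,\mathbf 1\{b<y\le b+1\}.$$

If $e_j(b)\le\varepsilon$, then $P\{Y_j>b+1\}\le\Pi_j(b)\le\varepsilon P\{Y_j>b\}$. Consequently

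$$H_j(x)\le\big(L\varepsilon-c(1-\varepsilon)\big)P\{Y_j>b\}=0,\qquad x\in[b+2,b+3]. \tag{9}$$

For $x\ge0$ we have $h(x-y)^2\le1+L^2y^2$. So the martingale

$$M_n=\sum_{j<n}\alpha_j\mathbf 1\{x_j\ge0\}\big(h(x_j-Y_j)-H_j(x_j)\big),$$

which does not involve $b$, is bounded in $L^2$ and converges a.s. Also $\alpha_jY_j\to0$ a.s., because $\sum\alpha_j^2EY_j^2<\infty$. Choose $N$ so that, for all $i,j\ge N$,

$$L\alpha_j\le1,\qquad L\alpha_j|Y_j|\le\tfrac12,\qquad |M_i-M_j|\le\tfrac12.$$

Let $n$ and $b$ be as in the statement, and suppose that $l>n$ is the first index after $n$ with $x_l>b+3$. Let $k\in[n,l)$ be the last index with $x_k\le b+2$. By (8) with $m=b+2$, we have $x_{k+1}\le b+5/2$. For $k<j<l$, the inequalities $g\le h$ and (9) give $x_{j+1}-x_j\le M_{j+1}-M_j$. Hence $x_l\le b+3$, a contradiction. ∎

LEMMA 3. Let $\{a_n\}$ be nonrandom, with $0\le a_{n+1}-a_n\le B\alpha_n$ for a constant $B$. Let $w_{n+1}=w_n+\alpha_nV_{n+1}$, where $\{V_n\}$ is adapted and square integrable, $V_{n+1}\ge-1$ and $\operatorname{Var}(V_{n+1}\mid\mathcal F_n)\le B$. Suppose that

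$$\alpha_nE(V_{n+1}\mid\mathcal F_n)\ge a_{n+1}-a_n\quad\text{on }\{a_n\le w_n\le a_n+1\}. \tag{10}$$

Then for every $\delta>0$ there is $w^*$, depending only on $\delta$, $B$, $\{a_n\}$ and $\{\alpha_n\}$, such that $w_0\ge w^*$ implies $P\{w_n\ge a_n\text{ for all }n\}\ge1-\delta$.

PROOF. Let $M_n=\sum_{j<n}\alpha_j(V_{j+1}-E(V_{j+1}\mid\mathcal F_j))$. Choose a nonrandom $N$ such that $(1+B)\alpha_n\le1/2$ for $n\ge N$ and $16B\sum_{n\ge N}\alpha_n^2\le\delta$. By the maximal inequality, the event $\{\sup_{n\ge N}|M_n-M_N|\le1/4\}$ has probability at least $1-\delta$. We work on this event.

Take $w^*=a_N+1+t_N$, so that $w_n\ge a_n+1$ for $n\le N$. Suppose that $l$ is the first index with $w_l<a_l$, and let $k<l$ be the last index with $w_k\ge a_k+1$. Then $k\ge N$, so $w_{k+1}-a_{k+1}\ge1/2$. Applying (10) at the indices strictly between $k$ and $l$ gives

$$w_l-a_l\ge\tfrac12+M_l-M_{k+1}\ge0,$$

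a contradiction. ∎

The next lemma provides a restoring force that is as weak as we wish.

LEMMA 4. Let $d\ge1$ and $C_1,C_2,\ldots\ge1$. There is a $C^\infty$ gradient field $q$ on $\mathbb R^d$, with bounded derivatives of every order, such that $q(0)=0$, $|q|\le1$ and $\langle u,q(u)\rangle>0$ for $u\ne0$. Moreover, for every random vector $U$,

$$E|q(U)|\le\sup_{k\ge1}\frac{P\{|U|<k\}}{C_k}. \tag{11}$$

PROOF. Take a smooth $\chi:\mathbb R\to[0,1]$ that is positive on $(-\infty,1)$ and zero on $[1,\infty)$. Put

$$q(u)=\sum_{k\ge1}\frac{2^{-k}}{C_k}\,\chi\!\left(\frac{|u|^2}{k^2}\right)\frac uk.$$

The series and its derivatives of each order converge uniformly and are bounded. The field is radial, so it is a gradient. The $k$-th term has norm at most $2^{-k}C_k^{-1}\mathbf 1\{|u|<k\}$, which gives $|q|\le1$ and (11). ∎

Fix a smooth function $p$ on $\mathbb R$ with bounded first and second derivatives, such that $p=0$ on $[0,\infty)$ and $p(u)\ge2(-u-1)^+$. A mollification of $2(-u-1/2)^+$ will do. For any $q$ from Lemma 4 with $d=1$, the function

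$$g=p-q \tag{12}$$

is admissible and Lipschitz, and $g\ge-1$. Also $g'(0)<0$, so the root is nondegenerate.

LEMMA 5. Suppose that there are numbers $0\le c_n\to\infty$ with $\Pi_n(c_n)>0$ for all $n$, such that

$$0\le c_{n+1}-c_n\le\alpha_n\Pi_n(c_n), \tag{13}$$

$$\limsup_{n\to\infty}\frac{P\{Y_n>c_n-k\}}{\Pi_n(c_n)}<\infty\quad\text{for each }k\ge1. \tag{14}$$

Then the errors permit escape.

PROOF. Choose $C_k\ge1$ with $P\{Y_n>c_n-2-k\}\le C_k\Pi_n(c_n)$ for all $n$, and define $g$ by (12). Let $x\in[c_n-2,c_n-1]$. Then $Ep(x-Y_n)\ge2\Pi_n(c_n)$, while (11) gives $E|q(x-Y_n)|\le\Pi_n(c_n)$. Hence

$$\alpha_nEg(x-Y_n)\ge\alpha_n\Pi_n(c_n)\ge c_{n+1}-c_n.$$

By (5), the numbers $\Pi_n(c_n)\le E|Y_n|$ are bounded. So are the variances of $g(x-Y_n)$, uniformly in $x\in\mathbb R$, because $g$ is Lipschitz. Now apply Lemma 3 with $w_n=x_n$ and $a_n=c_n-2$. ∎

## 3 Boundedness and Escape

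In this section we assume that, for some constants $D\ge1$ and $x_*>0$,

$$\frac{e_j(y)}{y}\le D\,\frac{e_n(x)}{x}\qquad\text{whenever } j\ge n\ge0\text{ and }y\ge x\ge x_*. \tag{15}$$

Let $m_n$ be the nonnegative solution of

$$m_n=\sum_{j<n}\alpha_j\Pi_j(m_n). \tag{16}$$

It exists and is unique, since each $\Pi_j$ is continuous, nonnegative and nonincreasing. The sequence $\{m_n\}$ is nondecreasing and does not involve $g$. It measures how far the errors can have pushed the solution by time $n$.

**THEOREM 1.** Assume (2), (5) and (15). If

$$m_n\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}e_n(m_n)>0, \tag{17}$$

then the errors permit escape. Otherwise they are harmless from above.

**PROOF.** Suppose that (17) holds. We verify the hypotheses of Lemma 5 with $c_n=m_n$. First,

$$m_{n+1}=\sum_{j\le n}\alpha_j\Pi_j(m_{n+1})\le\sum_{j\le n}\alpha_j\Pi_j(m_n)=m_n+\alpha_n\Pi_n(m_n),$$

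which is (13).

Next, every $\Pi_n$ is everywhere positive. Otherwise $e_n(x)=0$ for some $n$ and some $x\ge x_*$. Then (15) would give $e_j(m_j)=0$ for all large $j$, contrary to (17).

Finally, fix $k$. For large $n$ we have $m_n-k\ge\max(x_*,m_n/2)$, and (15) with $j=n$ yields

$$e_n(x)\ge\frac{e_n(m_n)}{2D},\qquad m_n-k\le x\le m_n.$$

The right side is eventually bounded away from zero, so (7) gives (14). Thus the errors permit escape.

Now suppose that (17) fails. Fix an admissible $g$, an initial value, and $n_0$ such that $L\alpha_n\le1$ for $n\ge n_0$.

Consider first the case $m=\sup_nm_n<\infty$. By (16), $\sum_{j<n}\alpha_j\Pi_j(m)\le m$ for all $n$. Hence $\sum_j\alpha_j(Y_j-m)^+<\infty$ a.s., and summing (8) gives $\sup_nx_n<\infty$ a.s.

In the remaining case $m_n\to\infty$, and $e_n(m_n)\to0$ along some nonrandom infinite set $I$ of indices. Summing (8) with $m=m_n$, we get for $n\ge n_0$

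$$x_n\le m_n+x_{n_0}^++LS_n,\qquad S_n=\sum_{j<n}\alpha_j(Y_j-m_n)^+.$$

By (16), $ES_n=m_n$. Fatou's lemma shows that the lower limit of $S_n/m_n$ along $I$ is a.s. finite. So there is an a.s. finite random $R\ge1$ such that $x_n\le Rm_n$ for infinitely many $n\in I$.

Let $\varepsilon$ and $N$ be as in Lemma 2. Choose one such $n\ge N$ so large that $m_n\ge x_*$ and $DR\,e_n(m_n)\le\varepsilon$. By (15),

$$e_j(Rm_n)\le DR\,e_n(m_n)\le\varepsilon\qquad\text{for all }j\ge n.$$

Lemma 2 with $b=Rm_n$ gives $\sup_{j\ge n}x_j\le Rm_n+3$. ∎

## 4 Errors of a Fixed Shape

Let $Z_1,Z_2,\dots$ be independent copies of a centred random variable $Z$ with finite variance, and let

$$\xi_{n+1}=\sigma_nZ_{n+1},\qquad \sigma_n>0,\qquad \sup_n\sigma_n<\infty, \tag{18}$$

with nonrandom $\sigma_n$. Write $\Pi$ and $e$ for the functions (6) of $Y=-Z$. Then $e_n(x)=\sigma_ne(x/\sigma_n)$.

REMARK 1. Condition (15) holds if $\{\sigma_n\}$ is nonincreasing and $e(z)/z$ is, for large $z$, within constant factors of a nonincreasing function. Theorem 1 then decides the question for every such sequence. The next two theorems need no regularity of the law.

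**THEOREM 2.** Assume (2) and (18), with $\sigma_n$ constant. If

$$\liminf_{z\to\infty}e(z)=0, \tag{19}$$

then the errors are harmless from above. Otherwise there is an admissible $g$ such that $x_n\to+\infty$ a.s. for every initial value.

**PROOF.** Condition (19) is unchanged by rescaling $Z$, so we may take $\sigma_n=1$. If it holds, choose $b\ge x_N^+$ with $e(b)\le\varepsilon$ and apply Lemma 2.

Suppose that it fails. Then $Y$ is unbounded above, so $\Pi>0$ everywhere. For $z\le z_1$ we have $e(z)\ge\Pi(z)\ge\Pi(z_1)$, and it follows that $c=\inf_{\mathbb R}e>0$. By (7), for every real $x$,

$$P\{|x-Y|<k\}\le P\{Y>x-k\}\le C_k\Pi(x+1),\qquad C_k=1+c^{-1}\exp\big((k+1)/c\big).$$

Define $g$ by (12) with these constants. The continuous function $G(x)=Eg(x-Y)$ satisfies

$$G(x)\ge2\Pi(x+1)-\Pi(x+1)>0\qquad\text{for all }x.$$

Since $g$ is Lipschitz, $x_n-\sum_{j<n}\alpha_jG(x_j)$ is a martingale bounded in $L^2$. Hence $x_n$ converges a.s. to a limit in $(-\infty,+\infty]$. A finite limit would force $\sum\alpha_jG(x_j)<\infty$ with $G(x_j)$ bounded away from zero, contrary to (2). ∎

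We next determine the laws for which $\sigma_n\to0$ suffices with no rate at all. Put

$$e^*(z)=z\sup_{y\ge z}\frac{e(y)}y\in[0,\infty],\qquad z>0.$$

The substitution $y=b/\sigma$ shows that

$$\sup_{0<\sigma\le s}\sigma e(b/\sigma)=s\,e^*(b/s),\qquad b,s>0. \tag{20}$$

**THEOREM 3.** Assume (2). If

$$\liminf_{z\to\infty}e^*(z)<\infty, \tag{21}$$

then the errors (18) are harmless from above for every sequence $\sigma_n\to0$. Otherwise they permit escape for some sequence $\sigma_n\to0$, not necessarily monotone.

**PROOF.** Suppose that $e^*(z)\le A$ for arbitrarily large $z$, where $A>0$. Take $\varepsilon$ and $N$ from Lemma 2 and put $s=\varepsilon/A$. Choose $n\ge N$ such that $\sigma_j\le s$ for $j\ge n$. Then choose $z$ with $e^*(z)\le A$ and $sz\ge x_n^+$. By (20), $e_j(sz)\le\varepsilon$ for all $j\ge n$, so Lemma 2 applies.

Now suppose that $e^*(z)\to\infty$. By (20), for each integer $r\ge1$ there is $B_r>0$ with this property: for every $b\ge B_r$, some $\sigma\in(0,1/r]$ satisfies $\sigma e(b/\sigma)\ge r+2$.

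For each integer $i\ge i_0=\lceil1+B_1\rceil$, let $r(i)$ be the largest $r$ with $r+B_r\le i$. Then $r(i)\to\infty$. Put $b_i=i-r(i)$, and choose $s_i\le1/r(i)$ with $s_ie(b_i/s_i)\ge r(i)+2$. Then $P_i=P\{s_iY>b_i\}$ is positive, and

$$E(s_iY-i-1)^+\ge E(s_iY-b_i)^+-(r(i)+1)P_i\ge P_i. \tag{22}$$

Define the scales and levels together by

$$c_0=i_0,\qquad \sigma_n=s_{\lfloor c_n\rfloor},\qquad c_{n+1}=c_n+\alpha_n\Pi_n(c_n).$$

By (22), $\Pi_n(c_n)\ge P_i>0$ as long as $\lfloor c_n\rfloor=i$. Since $\sum\alpha_n=\infty$, we get $c_n\to\infty$ and hence $\sigma_n\to0$. Once $i=\lfloor c_n\rfloor$ satisfies $r(i)\ge k$, we have

$$P\{Y_n>c_n-k\}\le P_i\le\Pi_n(c_n).$$

Thus Lemma 5 applies. ∎

## 5 Optimality of the Variance Condition

The preceding criteria use the laws of the errors. If only their variances are known, (4) cannot be weakened, whatever the steps.

**THEOREM 4.** Assume (2). Let $\{\eta_n\}$ be any bounded positive sequence for which (4) fails. Then there are independent symmetric errors with variances $\eta_n$, each taking three values, that permit escape.

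**PROOF.** Put $c_0=\sup_n\sqrt{\eta_n}$ and

$$\pi_n=\frac{\eta_{n+1}}{2(c_n+1)^2},\qquad c_{n+1}=c_n+\alpha_n\pi_n.$$

Since (4) fails, $c_n\to\infty$. Let $\xi_{n+1}$ take each of the values $\pm(c_n+1)$ with probability $\pi_n<1/2$, and the value $0$ otherwise. Its variance is $\eta_{n+1}$, and $\Pi_n(c_n)=\pi_n$. Also $P\{Y_n>c_n-k\}=\pi_n$ once $c_n\ge k$. Apply Lemma 5. ∎

In higher dimensions even knowledge of the law does not help. Call $g:\mathbb R^d\to\mathbb R^d$ admissible if it satisfies (3) with $\langle u,g(u)\rangle$ in place of $ug(u)$.

The first half of the next theorem is the usual supermartingale argument of [11, 12]; the new part is the converse. The construction uses the tendency of perturbed gradient descent to drift along a widening valley, an effect studied by Orvieto et al. [8].

**THEOREM 5.** Let $d\ge2$. Assume (2) and (18), where $Z$ is a centred random vector in $\mathbb R^d$ with $0<E|Z|^2<\infty$. If $\sum\alpha_n\sigma_n^2<\infty$, then $x_n\to0$ a.s. for every admissible $g$ and every $\zeta$. Otherwise there are a bounded admissible gradient field $g$ and a unit vector $v$ such that $P\{|x_n|\to\infty\}\to1$ when $\zeta=tv$ and $t\to+\infty$.

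**PROOF.** Taylor's formula gives $|Eg(x+\xi_{n+1})-g(x)|\le C\sigma_n^2$. Hence

$$E(|x_{n+1}|^2\mid\mathcal F_n)\le(1+b_n)|x_n|^2+b_n-A_n,$$

where $b_n=C'(\alpha_n\sigma_n^2+\alpha_n^2)$ and $A_n=-2\alpha_n\langle x_n,g(x_n)\rangle\ge0$. By the theorem of Robbins and Siegmund [11], such an inequality with $\sum b_n<\infty$ implies that a.s. $|x_n|^2$ has a finite limit and $\sum A_n<\infty$. By (2) and the sign condition, the limit is zero.

Suppose that $\sum\alpha_n\sigma_n^2=\infty$. Take distinct points $z_1,z_2$ in the support of $Z$, and a unit vector $v$ orthogonal to $z_1-z_2$. Use orthonormal coordinates $u=(w,y)\in\mathbb R\times\mathbb R^{d-1}$ with $w=\langle u,v\rangle$. Define

$$\beta(w)=1+w+\sqrt{1+w^2},\qquad \rho=\sqrt{\beta(w)^2+|y|^2},\qquad f=\rho-\beta.$$

We have $\beta>1$, $0<\beta'<2$ and $w\beta'\le\beta$, and $\beta'\ge1$ for $w\ge0$. All derivatives of $f$ of positive order are bounded, and $\nabla f(0)=0$. Differentiation gives

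$$\langle u,\nabla f\rangle=\Big(1-\frac\beta\rho\Big)(\rho+\beta-w\beta')\ge0, \tag{23}$$

$$2\ge-\partial_wf=\beta'\Big(1-\frac\beta\rho\Big)\ge\frac{\beta'\,|y|^2}{2(\beta^2+|y|^2)}\ge0. \tag{24}$$

Put $r=|z_1-z_2|/4$ and

$$\theta=\min_iP\{|Z-z_i|<r\}>0,\qquad a_0=1+\big(r+\max_i|z_i|\big)\sup_n\sigma_n.$$

Let $a\ge a_0$ and $\langle x,v\rangle\in[a,a+1]$. The $y$-components of $x+\sigma_nz_1$ and $x+\sigma_nz_2$ are at distance $4r\sigma_n$, so one of them has norm at least $2r\sigma_n$. Thus, with probability at least $\theta$, the point $(w,y)=x+\sigma_nZ$ satisfies $|y|\ge r\sigma_n$ and $0\le w\le2a$, and hence $\beta(w)\le6a$. By (24),

$$E\big[-\partial_wf(x+\sigma_nZ)\big]\ge2c\,\sigma_n^2/a^2, \tag{25}$$

where $c>0$ does not depend on $n$, $a$ or $x$.

Set $a_{n+1}=a_n+c\alpha_n\sigma_n^2/a_n^2$. Since $\sum\alpha_n\sigma_n^2=\infty$, we have $a_n\to\infty$. If $\langle x,v\rangle\ge a_n\ge2k$, Chebyshev's inequality gives

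$$P\{|x+\sigma_nZ|<k\}\le4E|Z|^2\,\sigma_n^2/a_n^2.$$

Only finitely many $n$ have $a_n<2k$. So there are $C_k\ge1$ such that this probability is at most $C_kc\sigma_n^2/a_n^2$ for all $n$ and all $x$ with $\langle x,v\rangle\ge a_n$.

Take $q$ from Lemma 4 with these constants, and put $g=-\nabla f-q$. This is a bounded gradient field, and it is admissible by (23). The variables $V_{n+1}=\langle g(x_n+\xi_{n+1}),v\rangle$ lie in $[-1,3]$. By (11) and (25), condition (10) holds for $w_n=\langle x_n,v\rangle$. Lemma 3 finishes the proof. ∎

We end by evaluating the scalar criteria. In each case below the errors have the form (18) with a symmetric $Z$, so "harmless from above" and "harmless" coincide.

EXAMPLE. a) Let $Z$ be bounded or Gaussian. Then $e(z)\to0$, so (19) and (21) hold. Errors of constant variance are harmless. By Lemma 1, every sequence $\sigma_n\to0$ gives $x_n\to0$ a.s., however slowly it decays.

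b) Let $Z$ have density $\frac12\exp(-|z|)$. Then $e=e^*=1$ on $(0,\infty)$. Every sequence $\sigma_n\to0$ still gives $x_n\to0$ a.s. Every constant scale, however small, gives a.s. divergence for some admissible $g$. For $\sigma_n=1$ one can take

$$g(u)=-\frac{u}{1+\exp(2u)}.$$

Indeed, $g(-u)=\exp(2u)|g(u)|$ for $u>0$, so

$$Eg(x+Z)=\frac12\int_0^\infty|g(u)|\Big(\exp\big(2u-|u+x|\big)-\exp\big(-|u-x|\big)\Big)\,du.$$

The integrand is nonnegative, and positive for $u>x^+$. The last step in the proof of Theorem 2 shows that $x_n\to+\infty$ a.s., even if $\zeta=0$.

c) Let $P\{|Z|>z\}=\exp(-z^\tau)$ with $0<\tau<1$. Let $\sigma_n=\ell_n^{-\gamma}$, where $\ell_n=\log(3+t_n)$ and $\gamma>0$. Here $e(z)\sim z^{1-\tau}/\tau$, so (15) holds by Remark 1.

The function $\psi(z)=\Pi(z)/z$ is positive and decreasing, and lies between $\exp(-2z^\tau)$ and $\exp(-z^\tau)$ for large $z$. For $n\ge1$, equation (16) reads

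$$\sum_{j<n}\alpha_j\psi(m_n/\sigma_j)=1.$$

Hence $t_n\psi(m_n/\sigma_n)\le1$, which gives $m_n\ge c\,\ell_n^{1/\tau-\gamma}$ for large $n$. In the other direction, take $m=A\ell_n^{(1/\tau-\gamma)^+}$. Then $m/\sigma_j\ge A\ell_j^{1/\tau}$ for $j<n$, so for a large constant $A$

$$\sum_{j<n}\alpha_j\psi(m/\sigma_j)\le\sum_{j\ge0}\alpha_j(3+t_j)^{-A^\tau}\le1,$$

and $m_n\le m$.

Thus $m_n$ is bounded if $\gamma\ge1/\tau$. If $\gamma<1/\tau$, then $m_n\to\infty$ and $e_n(m_n)$ is of exact order $\ell_n^{1/\tau-1-\gamma}$. By Theorem 1, the errors are harmless if and only if $\gamma>1/\tau-1$.

d) Let $P\{|Z|>z\}=(1+z)^{-\nu}$ with $\nu>2$. For $x\ge0$,

$$e_n(x)=\frac{\sigma_n+x}{\nu-1},\qquad \Pi_n(x)=\frac{\sigma_n^\nu(\sigma_n+x)^{1-\nu}}{2(\nu-1)}.$$

So (15) holds for every bounded $\{\sigma_n\}$, and (17) reduces to $m_n\to\infty$. The errors are harmless if and only if $\sum\alpha_n\sigma_n^\nu<\infty$.

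e) Let $Z$ take the values $\pm2^k$, $k\ge1$, with probabilities proportional to $\exp(-4^k)$. This law is sub-Gaussian. The left limits $e(2^k-)$ tend to zero, so (19) holds. However, $e(2^k)\ge2^k$, so $e^*(z)\ge z$ and (21) fails. For this law every constant scale is harmless, yet some sequence of scales tending to zero permits escape. Together with b), this shows that neither of the conditions (19) and (21) implies the other.
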